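# On the Worst-Case Submodularity Ratio of Optimal Hitting Costs in Controlled Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hitting time of a random walk is a supermodular function of its target set. We ask which forms of control preserve this property when the walk is steered optimally toward the chosen set. A control model is any collection of convex costs for choosing transition probabilities, and we study its worst case over all finite networks with positive edge delays. Each model has a condition number $\kappa\in[1,\infty]$ relative to entropy. We prove that the worst-case submodularity ratio of the reduction in optimal hitting cost, for $k\ge2$ targets, is exactly $k^{1-\kappa}$. Supermodularity therefore holds on all networks in only three cases: no control, deterministic control, and Kullback–Leibler control at a single temperature. In these cases greedy selection achieves a fraction $1-1/e$ of the best reduction. For every other model, achieving any constant fraction is NP-hard.

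## I. Introduction

Many placement problems ask for a small set of locations that a randomly moving agent will reach quickly. Examples include depots for vehicles, replicas for search queries, and leaders in a network. When the law of motion is fixed, these problems have diminishing returns: the hitting time is supermodular in the target set, so greedy selection has a performance guarantee.

An agent that can steer will change its policy once the targets are placed. Clark, Alomair, Bushnell and Poovendran [1] studied both settings. For fixed walks, they derived supermodularity from an argument on sample paths. For Markov decision processes (MDPs), they optimized a surrogate, the volume of a polytope defined by the Bellman inequalities. This leaves open the structure of the optimal hitting time itself. Steering can make targets complementary, since two depots together may justify a detour that neither justifies alone.

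In this paper, we determine how much complementarity each form of control can create. We allow arbitrary convex control costs, which include finite action sets and regularized MDPs. The objective is the *saving*, the amount by which the selected targets lower the optimal expected cost of reaching a target or a fixed exit. Worst cases are taken over all finite networks built from the given control costs, with arbitrary positive delays. Our contributions are as follows.

- We associate two temperatures $\tau_-$ and $\tau_+$ with every control model and define its condition number $\kappa$ from their ratio. The worst-case submodularity ratio for $k\ge2$ targets is exactly $k^{1-\kappa}$. The models with $\kappa=1$ are the uncontrolled, deterministic, and single-temperature Kullback–Leibler (KL) models.
- For finite $\kappa$, greedy selection obtains a fraction $1-\exp(-k^{1-\kappa})$ of the optimal saving. For a single initial state and finite temperatures, its additive loss is at most $(\tau_+-\tau_-)\ln k+0.46\,\tau_-$. Neither bound depends on the size of the network.
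- Every model with $\kappa>1$ can simulate KL control, to any accuracy, at all temperatures between $\tau_-$ and $\tau_+$. We deduce that for each such model, approximating the optimal saving within any constant factor is NP-hard.
- For every model other than the uncontrolled ones, the optimal cover cost can fail to be submodular and the average cost per cycle can fail to be supermodular.

Section II discusses earlier work, and Section III gives definitions. Section IV states the main theorem and proves the guarantees. Section V proves the simulation theorem and the negative results. Section VI gives examples, and Section VII concludes.

## II. Related Work

Supermodularity of hitting times for fixed walks appears in [2] and was extended to non-stationary walks in [1]. Under deterministic control, target selection is a facility location problem, and the guarantee of [3] applies. The MDP guarantees in [1] enlarge the target set by a factor that depends on ratios of polytope volumes. Ours hold at the given budget and depend only on $k$ and the control model. See [4] for a survey of submodularity, and its failures, in control.

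Todorov [5] showed that an exponential change of variables makes the Bellman equation of KL control linear. Supermodularity at a single temperature can be obtained by combining this with the argument of [1]. To our knowledge, the converse, the exact ratio and the hardness dichotomy are new. General convex regularizers for MDPs are treated in [6]. In discrete choice, state-dependent temperatures give the nested recursive logit model [7], and Feng, Li and Wang [8] give conditions for substitutability and complementarity in a single choice with a convex regularizer. We study arbitrary networks of such choices.

The submodularity ratio and its use in analyzing greedy selection are due to Das and Kempe [9]. It is bounded by a Euclidean condition number for sparse optimization in [10]. Our temperatures are constants of relative strong convexity and smoothness in the sense of [11].

Three ideas in Section V have precedents. Iterating a monotone, translation-equivariant rule under diffusive scaling leads to exponential averaging in Chatterjee's work on the deterministic KPZ equation [12]. The stable-noise representation of logit is due to Cardell [13]. Unique games are encoded as norm maximization problems in, for example, [14].

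## III. Background and Preliminaries

This section defines the model and records the results that we use. Logarithms, exponentials and powers of vectors are coordinatewise, $e_i$ is a unit vector, and $\Delta_d$ is the probability simplex in $\mathbb R^d$.

### A. Controlled Random Walks

**Definition 1.** A *rule* with $d$ ports is a lower semicontinuous convex function $\Omega:\Delta_d\to[0,\infty]$ with minimum $0$. We identify it with its Bellman operator
$$F(x)=\min_{p\in\Delta_d}\{p^Tx+\Omega(p)\}.\tag{1}$$
A *control model* $\mathcal F$ is a nonempty set of rules.

Each $F$ is concave and nondecreasing, with $F(0)=0$ and $F(x+t\mathbf 1)=F(x)+t$. It is therefore 1-Lipschitz in the maximum norm. By convex duality, $\Omega(p)=\sup_x\{F(x)-p^Tx\}$.

**Definition 2.** A *network* over $\mathcal F$ has a finite state set $V$ containing an exit $\partial$. Every other state $v$ has a rule $F_v\in\mathcal F$, and each of its ports $i$ has a successor $\sigma(v,i)$ and a delay $c(v,i)>0$. At $v$, the controller chooses $p$ and pays $\Omega_v(p)$. The walk then follows a port drawn from $p$ and incurs its delay.

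Ports may share a successor, so any rule can implement a forced move. The MDPs of [1] have unit delays, with $\Omega_v=0$ on the convex hull of the available transition vectors and $\Omega_v=\infty$ elsewhere.

The *optimal hitting cost* $H(v,S)$ is the least expected cost of reaching $S\cup\{\partial\}$ from $v$. The exit acts as a target that is already in place, and we assume $H(v,\emptyset)<\infty$ for all $v$. Standard results for nonnegative costs [15] give
$$H(v,S)=F_v\Big(\big(c(v,i)+H(\sigma(v,i),S)\big)_i\Big),\qquad v\notin S\cup\{\partial\},\tag{2}$$
and a stationary policy attaining these minima is optimal. Since delays are positive, it reaches $S\cup\{\partial\}$ almost surely.

The KL rule $\Omega(p)=\tau\,\mathrm{KL}(p\|q)$, at temperature $\tau\in(0,\infty)$, has operator
$$M_\tau^q(x)=-\tau\ln\sum_iq_ie^{-x_i/\tau}.$$
This is continuous and nondecreasing in $\tau$, with limits $M^q_0(x)=\min_{i:q_i>0}x_i$ and $M^q_\infty(x)=q^Tx$. We omit $q$ when it is uniform.

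### B. Target Selection and Submodularity

For an initial distribution $\pi$, the *saving* is
$$f(S)=\sum_v\pi(v)\,[H(v,\emptyset)-H(v,S)].$$
Given a candidate set $W\subseteq V$ and a budget $k$, the *target selection problem* is to maximize $f(S)$ over $S\subseteq W$ with $|S|\le k$. We write $S^*$ for a maximizer.

**Definition 3.** The *worst-case submodularity ratio* $\gamma_k(\mathcal F)$ is the largest $\gamma\le1$ such that
$$\sum_{o\in O}[f(A\cup\{o\})-f(A)]\ \ge\ \gamma\,[f(A\cup O)-f(A)]\tag{3}$$
for all networks over $\mathcal F$, all $\pi$, and all $A,O\subseteq V$ with $|O|\le k$.

Thus $\gamma_2(\mathcal F)=1$ exactly when $f$ is always submodular, or equivalently when $H(v,\cdot)$ is always supermodular.

### C. Unique Games

A *unique game* is a bipartite multigraph with a permutation of $[R]=\{1,\dots,R\}$ on each edge. A labeling of the vertices satisfies an edge if its permutation maps the left label to the right label. The *value* is the largest fraction of edges that can be satisfied. Edges may also be weighted.

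**Theorem 1 ([16]).** For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish unweighted unique games of value at least $1/3$ from those of value at most $\delta$.

This is a consequence of the 2-to-2 Games Theorem and requires no conjecture. We also use the fact that the $t$-fold parallel repetition of a unique game of value at most $\nu$ has value at most $(2\sqrt\nu)^{t/2}$ [17].

## IV. Submodularity Ratio of the Optimal Hitting Cost

In this section, we define the condition number, state the formula for $\gamma_k$, and derive the guarantees for greedy selection.

### A. Temperatures of a Control Model

For $F:\mathbb R^d\to\mathbb R$ and $0<\tau<\infty$, define
$$F^{[\tau]}(z)=\exp\big(-F(-\tau\ln z)/\tau\big),\qquad z\in(0,\infty)^d.$$
If $F$ is a rule, this transform is nondecreasing and positively homogeneous. The next lemma describes when it is convex or concave.

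**Lemma 1.** For a rule $F$, the transform $F^{[\tau]}$ is convex if and only if
$$F(x+w)-F(x)\le M_\tau^p(w)\tag{4}$$
for all $x,w$ and every minimizer $p$ in (1) at $x$. It is concave if and only if the reverse inequality always holds.

*Proof:* Put $z=e^{-x/\tau}$, $z'=e^{-(x+w)/\tau}$ and $\ell(z')=F^{[\tau]}(z)\sum_ip_iz_i'/z_i$. Then (4) says that $F^{[\tau]}\ge\ell$, and equality holds at $z$. A function with a supporting linear function at every point is convex. The same argument applies to the reverse inequality and concavity.

Conversely, $F(x+w)\le F(x)+p^Tw$ gives
$$F^{[\tau]}(z')\ge F^{[\tau]}(z)\prod_i(z_i'/z_i)^{p_i}=\ell(z')-O(\|z'-z\|^2).$$
Along any line through $z$, the function $g(t)=(F^{[\tau]}-\ell)(z+tv)$ therefore has $g(0)=0$ and $g(t)\ge-O(t^2)$. If $g$ is convex or concave, its one-sided derivatives satisfy $g'(0^-)\le0\le g'(0^+)$. In the convex case, $g\ge0$. In the concave case, both derivatives vanish and $g\le0$. ∎

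**Definition 4.** With $\inf\emptyset=\infty$ and $\sup\emptyset=0$, let
$$\tau_+=\inf\{\tau: F^{[\tau]}\text{ is convex for all }F\in\mathcal F\},$$
$$\tau_-=\sup\{\tau: F^{[\tau]}\text{ is concave for all }F\in\mathcal F\}.$$
The *condition number* is $\kappa=\tau_+/\tau_-\in(1,\infty]$ if $\tau_-<\tau_+$, and $\kappa=1$ otherwise.

By Lemma 1 and the monotonicity and continuity of $M^p_\tau$, inequality (4) holds for all $\tau\ge\tau_+$. Its reverse holds for all $0<\tau\le\tau_-$. These facts identify the models with $\kappa=1$.

**Lemma 2.** We have $\kappa=1$ if and only if $\mathcal F$ is of one of the following types:

(a) *uncontrolled:* every rule has the form $q^Tx$;

(b) *single-temperature KL:* every rule has the form $M_\tau^q$, with a common $\tau\in(0,\infty)$;

(c) *deterministic:* every rule has the form $\min_i(x_i+b_i)$, with $b_i\in[0,\infty]$.

*Proof:* Suppose $\tau_+\le\tau\le\tau_-$. If $\tau\in(0,\infty]$, then (4) is an equality, and taking $x=0$ gives (a) or (b). If $\tau=0$, then $F(x+w)\le F(x)+w_i$ for all $w$ whenever $p_i>0$. Duality gives $\Omega(e_i)=F(x)-x_i$ for such $i$. Hence $F(x)=\min_i(x_i+\Omega(e_i))$, which is (c).

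Conversely, in case (a) every transform is a weighted geometric mean, so $\tau_-=\infty$. In case (b) the transforms at $\tau$ are linear. In case (c) every transform is a maximum of linear functions, so $\tau_+=0$. ∎

### B. The Exact Ratio

Our main result is the following, where $k^{-\infty}=0$.

**Theorem 2.** For every control model and every $k\ge2$,
$$\gamma_k(\mathcal F)=k^{1-\kappa}.$$
In particular, the optimal hitting cost is supermodular on all networks over $\mathcal F$ if and only if $\mathcal F$ is of one of the three types in Lemma 2.

We prove the lower bound here and the upper bound in Section V-B. Both use *circuits*, meaning functions built from finitely many variables by applying rules of $\mathcal F$ and adding real constants, finitely many times.

**Lemma 3.** Every circuit $\Phi$ is concave, nondecreasing and 1-Lipschitz, and satisfies $\Phi(x+t\mathbf 1)=\Phi(x)+t$. For $0<\tau<\infty$, its transform $\Phi^{[\tau]}$ is convex if $\tau\ge\tau_+$ and concave if $\tau\le\tau_-$.

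*Proof:* The transform respects composition and turns addition of a constant into multiplication by a positive constant. Compositions of nondecreasing convex functions are convex, and likewise for concave functions. All claims follow by induction. ∎

*Proof of the lower bound in Theorem 2:* Assume $\kappa<\infty$. By linearity in $\pi$, it suffices to treat a single initial state $s$.

For types (a) and (c), $H(s,S)=\mathbf E\min_{v\in S\cup\{\partial\}}Z_v$. Here $Z_v$ is the delay accumulated before the first visit to $v$ in case (a), and a shortest-path distance in case (c). Such a function is supermodular, as in [1].

In all remaining cases, $0<\tau_-\le\tau_+<\infty$. Indeed, if $\tau_+<\tau_-$, then each rule equals $M^p_\tau$ for two values of $\tau$, which forces $p$ to be a point mass and the model to be of type (a).

We may assume that $O$ is disjoint from $A\cup\{\partial\}$. Since $k^{1-\kappa}$ is nonincreasing in $k$, we may also assume $|O|=k$.

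For $g\in\mathbb R^O$, run $n$ steps of the value iteration associated with (2). Hold the values fixed at $0$ on $A\cup\{\partial\}$ and at $g$ on $O$, and initialize all other values to $H(\cdot,A)$. Let $\Phi_n(g)$ be the resulting value at $s$. This is a circuit with some inputs fixed. Let $a$ be the restriction of $H(\cdot,A)$ to $O$. Then
$$\begin{aligned}
\Phi_n(a)&=H(s,A),\\
\Phi_n(a-a_oe_o)&\ge H(s,A\cup\{o\}),\\
\limsup_n\Phi_n(0)&\le H(s,A\cup O).
\end{aligned}\tag{5}$$
The first relation follows from (2). The second follows from (2) and monotonicity, because the initial values dominate $H(\cdot,A\cup\{o\})$. For the third, follow the optimal policy for $A\cup O$ for $n$ steps. Its cost is at most $H(s,A\cup O)$ plus $\max_vH(v,A)$ times the probability that it has not stopped, and this probability tends to zero.

Now define
$$\Psi(z)=\big(\Phi_n^{[\tau_+]}(z)\big)^\kappa=\Phi_n^{[\tau_-]}(z^\kappa).$$
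By Lemma 3, $\Psi$ is nondecreasing, convex in $z$, and concave in $z^\kappa$. Put $z=e^{-a/\tau_+}$ and $t_o=1-z_o\ge0$. The vector $\mathbf 1$ is the average of the $k$ vectors $z+kt_oe_o$, so
$$\Psi(\mathbf 1)-\Psi(z)\le\frac1k\sum_o[\Psi(z+kt_oe_o)-\Psi(z)].\tag{6}$$

Along coordinate $o$, we can write
$$\Psi(z+te_o)-\Psi(z)=\psi\big((z_o+t)^\kappa-z_o^\kappa\big),$$
where $\psi$ is concave and nondecreasing with $\psi(0)=0$. Convexity of the $\kappa$-th power gives, for $t\ge0$,
$$(z_o+kt)^\kappa-z_o^\kappa\le(kz_o+kt)^\kappa-(kz_o)^\kappa=k^\kappa[(z_o+t)^\kappa-z_o^\kappa].$$
Each summand in (6) is therefore at most $k^\kappa[\Psi(z+t_oe_o)-\Psi(z)]$.

Set $Y(S)=e^{-H(s,S)/\tau_-}$ and $\gamma=k^{1-\kappa}$. Using (5) and letting $n\to\infty$, we obtain
$$\sum_o[Y(A\cup\{o\})-Y(A)]\ge\gamma\,[Y(A\cup O)-Y(A)].\tag{7}$$
Finally, write $Y(A\cup\{o\})=(1+y_o)Y(A)$ and $Y(A\cup O)=(1+y)Y(A)$, where $y_o,y\ge0$. Then
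$$\sum_o\ln(1+y_o)\ge\ln\Big(1+\sum_oy_o\Big)\ge\ln(1+\gamma y)\ge\gamma\ln(1+y).$$
Multiplying by $\tau_-$ gives (3). ∎

### C. Greedy Selection

Algorithm 1 uses $O(m|W|)$ evaluations of the optimal hitting cost.

> **Algorithm 1.** Greedy selection of $m$ targets.
>
> 1. Set $S_0\leftarrow\emptyset$.
> 2. For $j=1,\dots,m$, choose $v\in W$ maximizing $f(S_{j-1}\cup\{v\})$, and set $S_j\leftarrow S_{j-1}\cup\{v\}$.
> 3. Return $S_m$ and an optimal policy for it.

Its output compares with the best set of $k$ targets as follows.

**Theorem 3.** (i) If $\kappa<\infty$, then $f(S_m)\ge(1-e^{-m/k^\kappa})f(S^*)$.

(ii) If the walk starts at a single state $s$ and $\tau_-\le\tau_+<\infty$, then
$$H(s,S_k)\le H(s,S^*)+(\tau_+-\tau_-)\ln k+\tau_-\ln\frac e{e-1}.$$

*Proof:* We argue as in [9]. By (3) with $O=S^*$, each step closes at least a fraction $k^{-\kappa}$ of the remaining gap to $f(S^*)$. This proves (i).

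For (ii), suppose first that $\tau_->0$. The algorithm is also greedy for $Y$, so (7) gives
$$Y(S_k)\ge(1-e^{-\gamma})Y(S^*)\ge(1-1/e)\,\gamma\,Y(S^*).$$
Taking logarithms proves the claim.

If $\tau_-=0$, take any $\tau>\tau_+$ and use $\Phi_n$ with $A=\emptyset$ and $O=S^*$. As before, we may assume $|O|=k$. Let $N=\Phi_n^{[\tau]}$, $z=e^{-a/\tau}$ and $t_o=1-z_o$. The function $N$ is convex and nondecreasing, and $N(kz')\le kN(z')$ because $\Phi_n$ is 1-Lipschitz. Hence
$$N(\mathbf 1)\le\max_oN(z+kt_oe_o)\le k\max_oN(z+t_oe_o).$$
By (5), $H(s,S_1)\le H(s,S^*)+\tau\ln k$. Now let $\tau\downarrow\tau_+$. ∎

## V. Limits of Submodularity Under Control

This section first shows that a model can simulate every temperature in its range. We then derive tightness and hardness from this result.

### A. General Result

Let $\mathcal C$ be the set of locally uniform limits of circuits. Its members have the properties in Lemma 3. It is closed under composition, addition of constants, and locally uniform limits. By the Arzelà–Ascoli theorem, any sequence of two-variable members that vanish at the origin has a subsequence converging in $\mathcal C$.

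**Theorem 4.** If $\kappa>1$, then the two-variable operator $M_\tau$ belongs to $\mathcal C$ for every $\tau\in[\tau_-,\tau_+]$.

The main step turns a single failure of convexity or concavity into an inequality for all inputs. It needs no smoothness.

**Lemma 4.** Let $0<\tau<\infty$. If $\tau<\tau_+$, there is a two-variable $G\in\mathcal C$ with $G(0)=0$ and $G\ge M_\tau$. If $\tau>\tau_-$, there is one with $G(0)=0$ and $G\le M_\tau$.

*Proof:* Suppose $\tau<\tau_+$. Then some $F^{[\tau]}$ exceeds its chord at a point of a segment. Parametrize the segment by $t\in[0,1]$, and subtract from $F^{[\tau]}$ both the chord and a small positive multiple of $t(1-t)$. The difference attains its maximum at an interior point $z$ of the segment. Let
$$\Gamma(y)=F^{[\tau]}(z_1y_1,\dots,z_dy_d)/F^{[\tau]}(z).$$
This is the transform of a circuit, and $\Gamma(\mathbf 1)=1$.

By maximality, there are $w\in\mathbb R^d$, $\mu\in\mathbb R$ and $\zeta>0$ such that $\Gamma(\mathbf 1+hw)\le1+\mu h-2\zeta h^2$ for small $|h|$. Put $u=w-\mu\mathbf 1$. By homogeneity, there is $h_0>0$ such that
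$$\Gamma(\mathbf 1+hu)=(1-\mu h)\,\Gamma\Big(\mathbf 1+\frac{hw}{1-\mu h}\Big)\le1-\zeta h^2,\qquad|h|\le h_0.\tag{8}$$

We now build a controlled gambler's ruin with steps $hu_i$ and payoffs $a,b>0$. For integers $t\ge0$, set $Z_{t,\omega}=a$ if $\omega\le0$ and $Z_{t,\omega}=b$ if $\omega\ge1$. For $0<\omega<1$, set
$$Z_{0,\omega}=a,\qquad Z_{t,\omega}=\Gamma\big((Z_{t-1,\omega+hu_i})_i\big).$$
As a function of $(a,b)$, each $Z_{t,\omega}$ is the transform of a circuit and lies between $a$ and $b$.

Fix $K>1$ and $\eta=K^{-2}$, and consider $a,b\in[1/K,K]$. Let $\ell(\omega)=(1-\omega)a+\omega b$ and $I=[-h\|u\|_\infty,\,1+h\|u\|_\infty]$. Choose $h>0$ so small that $hK^2\le h_0$ and, for all such $a,b$ and all $\omega\in I\setminus(0,1)$, the number $\ell(\omega)$ is within a factor $1+\eta$ of the payoff at $\omega$. Put $\rho=1-\zeta(h\eta/K)^2\in(0,1)$, and choose $T$ with $\rho^{-T}\ge K^2$.

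Suppose $|a-b|\ge\eta$. For $0<\omega<1$, inequality (8) gives
$$\Gamma\big((\ell(\omega+hu_i))_i\big)=\ell(\omega)\,\Gamma\Big(\mathbf 1+\frac{h(b-a)}{\ell(\omega)}u\Big)\le\rho\,\ell(\omega).\tag{9}$$
We claim that
$$Z_{t,\omega}\le(1+\eta)\rho^{t-T}\ell(\omega),\qquad0\le t\le T,\quad\omega\in I.$$
Outside $(0,1)$, this follows from the choice of $h$. Inside $(0,1)$, it holds at $t=0$ by the choice of $T$, and (9) gives the induction step. Thus $Z_{T,1/2}\le(1+\eta)(a+b)/2$.

If instead $|a-b|<\eta$, then $Z_{T,1/2}\le\max(a,b)\le(1+1/K)(a+b)/2$.

Let $K\to\infty$ and pass to a convergent subsequence of the corresponding circuits. The limit satisfies $G(0)=0$ and $G^{[\tau]}(a,b)\le(a+b)/2$, which means $G\ge M_\tau$.

If $\tau>\tau_-$, some transform is not concave, and (8) becomes $\Gamma(\mathbf 1+hu)\ge1+\zeta h^2$. Take $\rho=1+\zeta(h\eta/K)^2$ and $\rho^T\ge K^2$. For $|a-b|\ge\eta$, the same induction gives $Z_{t,\omega}\ge(1+\eta)^{-1}\rho^{t-T}\ell(\omega)$. For $|a-b|<\eta$, use $Z_{T,1/2}\ge\min(a,b)$. The limit now satisfies $G\le M_\tau$. ∎

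*Proof of Theorem 4:* Apply Lemma 4 with $\tau\uparrow\tau_+$ and take a subsequence. This gives $G\in\mathcal C$ with $G(0)=0$ and $G\ge M_{\tau_+}$. If $\tau_+<\infty$, then $G^{[\tau_+]}(a,b)-(a+b)/2$ is convex by Lemma 3. It is nonpositive and vanishes at the interior point $(1,1)$, so it vanishes everywhere. If $\tau_+=\infty$, the same reasoning applies to the convex function $M_\infty-G$. Hence $M_{\tau_+}\in\mathcal C$.

Similarly, there is $G\in\mathcal C$ with $G(0)=0$ and $G\le M_{\tau_-}$. If $\tau_->0$, concavity of $G^{[\tau_-]}$ forces equality. If $\tau_-=0$, equality follows from $G(x)\ge\min_ix_i$. Hence $M_{\tau_-}\in\mathcal C$.

Now let $\tau_-<\tau<\tau_+$. Following [13], define a random variable $\xi$ as follows.

- If $\tau_->0$, let $e^{-\xi/\tau_-}$ be positive stable with index $\alpha=\tau_-/\tau$, that is, with Laplace transform $e^{-\lambda^\alpha}$.
- If $\tau_-=0$, let $e^{\xi/\tau}$ be exponential with mean one.

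For independent copies $\xi_1,\xi_2$,
$$M_{\tau_-}(x_1+\xi_1,x_2+\xi_2)\ \overset{d}{=}\ M_\tau(x)+\xi+\text{const}.\tag{10}$$
In the first case, this is the identity $z_1X_1+z_2X_2\overset d=(z_1^\alpha+z_2^\alpha)^{1/\alpha}X_1$ for independent stable variables. In the second, it says that rates add under minima of independent exponentials.

In both cases $\mathbf E|\xi|<\infty$. If $\tau_+<\infty$, then also $\mathbf Ee^{-\xi/\tau_+}<\infty$, because the stable law has moments of all orders below $\alpha$ and the exponential law has moments of all orders above $-1$.

Apply $M_{\tau_+}$ to $2^j$ independent copies of the left side of (10), using a balanced binary tree. For each realization of the noise, the resulting function of $x$ lies in $\mathcal C$. By the strong law of large numbers, it almost surely converges to $M_\tau(x)$ plus a fixed constant at every rational $x$. The functions are 1-Lipschitz, so the convergence is locally uniform. ∎

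We will apply Theorem 4 through the following statement about networks.

**Proposition 1.** Suppose $\tau_-<\theta<r\theta<\tau_+$. Let $Q$ be a nonnegative matrix and let $\epsilon>0$. There is an acyclic network over $\mathcal F$, with rational delays, a single initial state, and one distinguished state (a *site*) for each column of $Q$, such that every set $S$ of sites satisfies
$$\big|f(S)-\theta\ln(1+\|Q\mathbf 1_S\|_r^r)\big|\le\epsilon.\tag{11}$$
All sites lead directly to the exit, with a common delay.

*Proof:* The function
$$G(x_0,x)=-\theta\ln\Big(e^{-x_0/\theta}+\sum_j\Big(\sum_iQ_{ji}e^{-x_i/(r\theta)}\Big)^r\Big)\tag{12}$$
is built from $M_\theta$, $M_{r\theta}$ and additive constants, so it lies in $\mathcal C$. Set $x_0=0$, $x_i=0$ for $i\in S$, and $x_i=D$ otherwise. As $D\to\infty$, the value of $G$ tends to $-\theta\ln(1+\|Q\mathbf 1_S\|_r^r)$. Fix a large integer $D$, and then a circuit that approximates $G$ closely on these finitely many inputs.

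Make each application of a rule a state, and use the additive constants as delays. The input $x_0$ becomes the exit. Each other input becomes a site with a forced move of delay $D$ to the exit.

Some delays may not be positive. Let $\operatorname{rk}(v)$ be the length of the longest path from $v$ to an input in the circuit. Add $\Lambda(\operatorname{rk}(v)-\operatorname{rk}(\sigma(v,i)))$ to each circuit delay $c(v,i)$. For large $\Lambda$, all delays become positive. For every set $S$ of sites, $H(v,S)$ increases by $\Lambda\operatorname{rk}(v)$, so the saving is unchanged. Finally, the Lipschitz property allows the delays to be rounded to rationals. ∎

### B. Tightness

*Proof of the upper bound in Theorem 2:* There is nothing to prove if $\kappa=1$. Otherwise, take $1<r<\kappa$ and an admissible $\theta$ in Proposition 1. Let $Q$ be a single row with $k$ entries equal to $\beta>0$. The saving then approximates $\theta\ln(1+\beta^r|S|^r)$. Taking $A=\emptyset$ in (3) and letting $\epsilon\to0$ gives
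$$\gamma_k(\mathcal F)\le\frac{k\ln(1+\beta^r)}{\ln(1+\beta^rk^r)}.$$
Let $\beta\to0$ and then $r\uparrow\kappa$. ∎

The dependence on $k$ in Theorem 3 is also sharp.

**Proposition 2.** Let $\kappa>1$ and $k\ge2$. Over all networks, candidate sets and single initial states,
$$\inf\frac{f(S_k)}{f(S^*)}\le k^{1-\kappa},\qquad\sup\,[H(s,S_k)-H(s,S^*)]\ge(\tau_+-\tau_-)\ln k.$$

*Proof:* Let $O$ be the $k$ sites above. Add $k$ more sites, each with its own row of $Q$ containing the single nonzero entry $\beta(1+\delta)$, where $\delta>0$. Let the $2k$ sites be the candidates. Then
$$\|Q\mathbf 1_S\|_r^r=\beta^r\big(|S\cap O|^r+(1+\delta)^r|S\setminus O|\big).$$
For small $\epsilon$, Algorithm 1 selects only the new sites. Compare its output with $O$, letting $\epsilon\to0$ first. As $\beta\to0$, the ratio of savings tends to $(1+\delta)^rk^{1-r}$. As $\beta\to\infty$, their difference tends to $(r\theta-\theta)\ln k-r\theta\ln(1+\delta)$. Now let $\delta\to0$, $\theta\downarrow\tau_-$ and $r\theta\uparrow\tau_+$. ∎

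### C. Hardness of Target Selection

When $\kappa=1$, Theorem 3 gives the factor $1-1/e$. We now show that no other model admits a constant factor unless P = NP.

**Theorem 5.** Fix a model with $\kappa>1$ and a constant $\alpha\in(0,1]$. It is NP-hard to find a feasible $S$ with $f(S)\ge\alpha f(S^*)$. This holds for acyclic networks with rational data that use a fixed finite subset of $\mathcal F$, even if every state is a candidate.

*Proof:* Fix $\theta$ and $r$ as in Proposition 1. Take a game from Theorem 1, with $\delta$ to be chosen small.

*Step 1: Normal form.* Replace each right vertex by as many copies as its degree. Call the copies *variables*, and let $U$ be their set. Put $m=\lceil1/\delta\rceil$.

To generate a *constraint*, choose a left vertex with probability proportional to its degree. Then independently choose $m$ uniformly random incident edges, and a uniformly random copy of each right endpoint. The constraint is the resulting list $(v_j,\phi_j)_{j\le m}$ of variables and edge permutations. There are polynomially many constraints, and each $v_j$ is uniform on $U$.

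For $S\subseteq U\times[R]$, define a random vector $y\in[0,1]^R$ by
$$y_a=\frac1m\big|\{j:(v_j,\phi_j(a))\in S\}\big|.$$
Call $S$ a *labeling* if it contains exactly one label for each variable. If the game has value at least $1/3$, some labeling has $\mathbf E\|y\|_\infty\ge1/3$.

Suppose the value is at most $\delta$, and let $S$ be a labeling. Let $\bar y$ be the conditional mean of $y$ given the left vertex. Then $\sum_a\bar y_a=1$. Also $\mathbf E\|\bar y\|_\infty\le\delta$, as one sees by giving each right vertex the label of a random copy. Conditional independence gives
$$\mathbf E\|y\|_\infty^2\le\mathbf E\sum_ay_a^2\le\frac1m+\mathbf E\sum_a\bar y_a^2\le2\delta.$$
Thus every labeling has $\mathbf E\|y\|_\infty\le\nu:=\sqrt{2\delta}$.

Still in this case, let $S$ be any set of size at most $k:=|U|$, and put $L=\lceil\nu^{-1/2}\rceil$. At most a fraction $1/L$ of the variables have more than $L$ labels in $S$. The rest of $S$ is contained in a union of $L$ labelings. Therefore
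$$\mathbf E\|y\|_\infty\le1/L+L\nu\le3\sqrt\nu.\tag{13}$$

*Step 2: The network.* Apply Proposition 1 with sites $(j,a)\in[m]\times[R]$. Row $a$ of $Q$ has entry $1/m$ in each column $(j,a)$ and zeros elsewhere. The resulting network does not depend on the game, so it has constant size.

Take one copy for each constraint. Identify its site $(j,a)$ with a shared site $(v_j,\phi_j(a))$, and identify all exits. Start the walk in the copy of a random constraint. For every set $S$ of shared sites,
$$\big|f(S)-\theta\,\mathbf E\ln(1+\|y\|_r^r)\big|\le\epsilon.$$

*Step 3: The gap.* Since $\|y\|_\infty\le1$, we have $\ln(1+\|y\|_r^r)\ge\|y\|_\infty^r\ln2$. We also have
$$\ln(1+\|y\|_r^r)\le r\|y\|_r\le r\|y\|_1^{1/r}\|y\|_\infty^{1-1/r},$$
and $\mathbf E\|y\|_1=|S|/|U|\le1$ for feasible $S$. The inequalities of Jensen and Hölder give
$$\theta\ln2\,(\mathbf E\|y\|_\infty)^r-\epsilon\ \le\ f(S)\ \le\ \theta r\,(\mathbf E\|y\|_\infty)^{1-1/r}+\epsilon.\tag{14}$$
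Choose $\delta$ and $\epsilon$ so that
$$\theta r(3\sqrt\nu)^{1-1/r}+2\epsilon<\alpha\,(\theta\,3^{-r}\ln2-\epsilon).$$
If the game has value at least $1/3$, every $\alpha$-approximate set of sites violates (13). If the value is at most $\delta$, no feasible set does. Inequality (13) can be checked in polynomial time without evaluating any rule, so the two cases can be distinguished.

To make every state a candidate, replicate each constraint's copy $N$ times, sharing the sites and dividing the initial probability equally. Selected states that are not sites affect at most $k$ replicas, of total initial probability at most $k/N$. Hitting costs in each replica are bounded by a constant. For a suitable $N=O(k)$, discarding these states changes the saving by at most $\epsilon$, and the same test applies. ∎

Two KL temperatures, however close, already force a loss that is nearly polynomial in $k$ under the exponential time hypothesis (ETH).

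**Proposition 3.** Suppose $\mathcal F$ contains the two-port rules $M_\theta$ and $M_{r\theta}$, with rational $\theta>0$ and $r>1$. Under ETH, there is $c>0$ such that no polynomial-time algorithm guarantees a fraction $k^{-c/\ln\ln k}$ of the optimal saving for all large $k$.

*Proof:* Start from a 3-CNF formula with $n$ variables, and apply Theorem 1 and Step 1. The constraints and variables form a unique game whose value is the maximum of $\mathbf E\|y\|_\infty$ over labelings. Its $t$-fold repetition has the same form, with $m^t$ pairs per constraint, $R^t$ labels and $k=|U|^t$ variables. Its value is either at least $3^{-t}$ or at most $(2\sqrt\nu)^{t/2}$.

The function (12) is now exactly a circuit of size $2^{O(t)}$. For any constant $C$, error $2^{-Ct}$ in (11) requires only $D=O(t)$ and delays with $O(t)$ bits. Apply (13), with $(2\sqrt\nu)^{t/2}$ in place of $\nu$, together with (14). If $\nu$ is a small enough constant, a $2^{-t}$-approximation decides the formula.

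For $t=\lceil\sqrt n\rceil$, the network has size $2^{O(\sqrt n\ln n)}$ and $\ln k/\ln\ln k=O(t)$. For small $c$, the assumed algorithm would therefore solve 3-SAT in time $2^{o(n)}$. ∎

### D. Cover Cost and Average Cost Per Cycle

Two other metrics from [1] are less tolerant of control. On a network without an exit, let $C(s,S)$ be the least expected cost of visiting all of $S$ from $s$. Let $J(S)$ be the least long-run cost per visit to $S$ over stationary policies.

**Proposition 4.** If $\mathcal F$ is not uncontrolled, there is a network on which $C(s,\cdot)$ is not submodular, and one on which $J$ is not supermodular.

*Proof:* Some rule has two distributions of finite cost. After relabeling its ports, the feasible values of $p_1$ form an interval with endpoints $\alpha<\beta$. Give this rule to $s$. As a delay $D$ tends to infinity, the controller can approach either endpoint at cost $o(D)$.

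For $C$, send port 1 to a state $a$ and the other ports to a state $b$, with unit delays. Add forced moves $a\to b$ and $b\to a$ of delay $D$. Divided by $D$, the costs of $\{a\}$, $\{b\}$ and $\{a,b\}$ tend to $1-\beta$, $\alpha$ and $1$. Since $C(s,\emptyset)=0$ and $1-\beta+\alpha<1$, submodularity fails.

For $J$, send port 1 along a path of $n+1$ states and the other ports along a path of $n$ states. Both paths return to $s$ with total delay $D$. For $j\in\{-1,0,1\}$, let $S_j$ contain the second path and any $n+j$ states of the first. Then $J(S_j)/D$ tends to $1/(n-\alpha)$, $1/n$ and $1/(n+\beta)$, respectively. Supermodularity requires $J(S_{-1})+J(S_1)\ge2J(S_0)$, and hence $\alpha/(n-\alpha)\ge\beta/(n+\beta)$. This fails for large $n$. ∎

## VI. Examples

The temperatures can often be read directly from the control cost. If $p$ is a minimizer at $x$, define the Bregman divergence
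$$B(p',p)=\Omega(p')-\Omega(p)+x^T(p'-p).$$
Then $F(x+w)-F(x)=\min_{p'}\{p'^Tw+B(p',p)\}$. By duality, (4) is equivalent to $B(p',p)\le\tau\,\mathrm{KL}(p'\|p)$ for all $p'$. The reverse inequalities are equivalent as well.

*State-dependent temperatures.* For KL rules whose reference distributions are not point masses, $\tau_-$ and $\tau_+$ are the infimum and supremum of the temperatures used. For example, let $s$ use $M_1$ to choose between the exit, at delay 2, and a state $v$, at delay 1. Let $v$ use $M_2$ to choose between two sites at delay 1. As the delay from the sites to the exit grows, $f(S)\to\ln(1+|S|^2/4)$. One site saves $\ln(5/4)\approx0.22$, while both together save $\ln2\approx0.69$.

*Edge-dependent prices.* Let $\Omega(p)=\sum_i\lambda_i(p_i\ln(p_i/q_i)-p_i+q_i)$, with all $\lambda_i,q_i>0$. Then $B$ lies between $\lambda_{\min}\mathrm{KL}$ and $\lambda_{\max}\mathrm{KL}$, so $\kappa\le\lambda_{\max}/\lambda_{\min}$.

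*Quadratic costs.* Let $\Omega(p)=\lambda\|p-q\|_2^2$, with $\lambda>0$ and $d\ge2$. Whenever $\mathrm{KL}(p'\|p)$ is finite, $B=\lambda\|p'-p\|_2^2$, so Pinsker's inequality gives $\tau_+\le\lambda$. A vertex of the simplex can be a minimizer, so $\tau_-=0$, and Lemma 2 gives $\kappa=\infty$. The saving is NP-hard to approximate within any constant factor. Nevertheless, from a single initial state, greedy selection is within an additive $\lambda\ln k$ of the optimal cost.

*Biased walks.* Suppose the controller chooses between two ports with probability $\varepsilon\in(0,1)$, and a fair coin chooses otherwise. Then $B$ takes both the values $0$ and $\infty$ at pairs with positive finite KL divergence. Hence $\tau_-=0$ and $\tau_+=\infty$, and Theorem 5 applies for arbitrarily small $\varepsilon$.

## VII. Conclusion

This paper determined how optimal steering affects diminishing returns in target selection. Over finite networks with positive delays, the worst-case submodularity ratio is $k^{1-\kappa}$, where $\kappa$ is the condition number of the control costs relative to entropy. Greedy selection achieves a constant fraction of the optimal saving when $\kappa=1$. When $\kappa>1$, no polynomial-time algorithm does so unless P = NP.

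Two questions remain. For $1<\kappa<\infty$, we do not know whether an efficient algorithm can improve on the greedy exponent $\kappa-1$. Also, our guarantees cover unit delays, but our negative results use the freedom to choose delays, and we have not classified control models on unit-delay networks alone.
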